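# Correlation Robust Influence by Averaging and Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen, Padmanabhan, Lim and Natarajan that the worst-case expected influence of a seed set, over all couplings of given edge likelihoods, is the value of a compact linear program. The original derivation rests on a theorem about distributionally robust max flows. We use only that the constraints of the program are preserved by taking expectations and by rounding down after a common random shift. The proof needs no flows, duality, shortest paths or case analysis, and cites no outside result. The structure of the adversarial distribution, submodularity and the $(1-1/e)$ greedy guarantee follow as consequences.

## 1 Introduction

The spread of an idea through a social network is often modeled on a finite directed graph $G=(V,E)$. A random vector $\tilde{\mathbf c}\in\{0,1\}^E$ makes each edge $(i,j)$ *live* ($\tilde c_{ij}=1$) with probability $p_{ij}$, and *dead* otherwise. A seed set $\mathcal S\subseteq V$ *influences* its own members and every node it reaches along live edges. In the independent cascade model (Kempe et al., 2003), the edges are independent.

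Chen et al. (2020a) keep the likelihoods $p_{ij}$ but let an adversary who has seen $\mathcal S$ choose the joint distribution. The adversary optimizes over probabilities of $2^{|E|}$ outcomes. Nevertheless, their main theorem (Theorem 1 there) expresses the optimum as a linear program with one variable per node. This note gives a simpler proof of that theorem.

**Contributions:**

(1) In Section 3 we prove the theorem for every directed graph, every seed set and every $\mathbf p\in[0,1]^E$. Averaging turns any admissible distribution into a feasible point of the same value. Rounding turns any feasible point into an admissible distribution of no greater value.

(2) In the same section we recover the known structure of the worst-case distributions. The rounding also repairs an error in the marginals of the coupling printed in Chen et al. (2020a).

(3) In Section 4 we recover the hardness and approximation results for choosing the seed set.

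The whole proof of the main theorem consists of Lemma 1 and the two steps after Theorem 1. The consequences are proved in the supplementary material.

## 2 Related Work and Preliminaries

Bounds that hold for every coupling of given marginals have a long history in project scheduling (Meilijson and Nádas, 1979) and network reliability (Zemel, 1982; Weiss, 1986). Chen et al. (2020a) obtain their program by writing influence as a max flow and applying a main result of Chen et al. (2020b). That result uses a min-cost flow problem to produce a random cut, and builds the worst-case distribution from the cut. A journal version (Chen et al., 2025) adds mixtures with the independent cascade and a study of risk. Our comparisons and numbering refer to the 2020 text only.

The closest earlier constructions make each edge dead when one uniform variable falls in an interval positioned by shortest path distances. They appear in Corollary 3 of Chen et al. (2020a) and, for security games, in Theorem 4 of Matuschke (2022). A flow-free proof can be assembled from this idea. One bounds influence from below by a union bound along shortest paths. One then places the intervals, with a truncation or a case distinction, and checks that they attain the bound. Finally, one shows separately that the distances solve the linear program. Our proof never identifies an optimal solution. The distances, the union bound and the last step all disappear, and the coupling is verified by one inequality.

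The devices we use are classical. Rounding all variables with one uniform number is the method by which Bertsimas et al. (1999) prove integrality of the min cut polyhedron. Sampling by differences of shifted floors is systematic sampling (Madow, 1949). Reading probabilities as a feasible point of a relaxation is standard in optimization with marginals (e.g. Bertsimas et al., 2006). Our contribution is to combine these so that the same inequality proves both directions of the theorem.

### 2.1 Preliminaries

We begin with a fixed set of live edges. Fix $\mathcal S$. For $\mathbf c\in\{0,1\}^E$, let $\mathbf r(\mathbf c)\in\{0,1\}^V$ be the indicator vector of the influenced nodes. The number of influenced non-seeds is
$$Z(\mathbf c,\mathcal S)=\sum_{i\in V\setminus\mathcal S}r_i(\mathbf c).$$

Chen et al. (2020a) define $Z$ as a max flow value. A source feeds the seeds, live edges are uncapacitated, and each non-seed has a unit capacity edge to a sink. This gives the same number: one unit can be routed to the sink through each influenced non-seed, and their sink edges are the only edges leaving the set formed by the source and the influenced nodes.

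For $\mathbf a\in[0,1]^E$, define
$$\Pi(\mathbf a)=\big\{\mathbf x\in[0,1]^V:\ x_i=1\ \text{ for } i\in\mathcal S,\quad x_i+a_{ij}\le x_j+1\ \text{ for }(i,j)\in E\big\}.$$
Vectors are compared coordinatewise.

**Lemma 1.** *If $\mathbf c\in\{0,1\}^E$, then $\mathbf r(\mathbf c)\in\Pi(\mathbf c)$, and $\mathbf r(\mathbf c)\le\mathbf x$ for every $\mathbf x\in\Pi(\mathbf c)$.*

*Proof.* The constraint of a dead edge always holds, and that of a live edge reads $x_i\le x_j$. So $\Pi(\mathbf c)$ consists of the vectors in $[0,1]^V$ that equal $1$ on $\mathcal S$ and do not decrease along live edges. The vector $\mathbf r(\mathbf c)$ is one of them, and each of them equals $1$ at every influenced node. ∎

## 3 The Linear Program for Correlation Robust Influence

Let $\Theta$ be the set of distributions $\theta$ on $\{0,1\}^E$ with $\mathbb E_\theta[\tilde{\mathbf c}]=\mathbf p$. The correlation robust influence function is
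$$f^{corr}(\mathcal S)=|\mathcal S|+\min_{\theta\in\Theta}\mathbb E_\theta[Z(\tilde{\mathbf c},\mathcal S)],$$
and we call a minimizing $\theta$ *worst-case*.

**Theorem 1** (Chen et al., 2020a)**.** *For every directed graph $G=(V,E)$, every $\mathcal S\subseteq V$ and every $\mathbf p\in[0,1]^E$,*
$$
\begin{aligned}
\min_{\theta\in\Theta}\mathbb E_\theta[Z(\tilde{\mathbf c},\mathcal S)]\;=\;\min_{\boldsymbol\pi\in\mathbb R^V}\quad&\sum_{i\in V\setminus\mathcal S}\pi_i\\
\text{s.t.}\quad&\pi_i=1&&\text{for }i\in\mathcal S,\\
&\pi_i-\pi_j\le1-p_{ij}&&\text{for }(i,j)\in E,\\
&0\le\pi_i\le1&&\text{for }i\in V.
\end{aligned}\tag{1}
$$

*Proof.* The feasible region is $\Pi(\mathbf p)$. It is compact and contains the all-ones vector, so the minimum on the right exists.

*Averaging.* Let $\tilde{\mathbf c}\sim\theta\in\Theta$. By Lemma 1, $r_i(\tilde{\mathbf c})+\tilde c_{ij}\le r_j(\tilde{\mathbf c})+1$ on every edge. Taking expectations shows that $\boldsymbol\pi=\mathbb E_\theta[\mathbf r(\tilde{\mathbf c})]$ lies in $\Pi(\mathbf p)$. Its objective value is $\mathbb E_\theta[Z(\tilde{\mathbf c},\mathcal S)]$. This proves "$\ge$".

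*Rounding.* Let $\boldsymbol\pi\in\Pi(\mathbf p)$, and let $\tilde u$ be uniform on $[0,1)$. For real $a$, the floor $\lfloor a+\tilde u\rfloor$ equals $\lfloor a\rfloor+1$ with probability $a-\lfloor a\rfloor$ and $\lfloor a\rfloor$ otherwise, so its mean is $a$. Set
$$\tilde x_i=\lfloor\pi_i+\tilde u\rfloor,\qquad \tilde c_{ij}=\lfloor\pi_i+p_{ij}+\tilde u\rfloor-\lfloor\pi_i+\tilde u\rfloor.\tag{2}$$
These variables are binary because $\pi_i,p_{ij}\in[0,1]$, and their means are $\pi_i$ and $p_{ij}$. In particular, the law $\theta$ of $\tilde{\mathbf c}$ lies in $\Theta$. Moreover $\tilde x_i=1$ on $\mathcal S$, and on every edge
$$\tilde x_i+\tilde c_{ij}=\lfloor\pi_i+p_{ij}+\tilde u\rfloor\le\lfloor\pi_j+1+\tilde u\rfloor=\tilde x_j+1.$$
Thus $\tilde{\mathbf x}\in\Pi(\tilde{\mathbf c})$, and Lemma 1 gives $\mathbf r(\tilde{\mathbf c})\le\tilde{\mathbf x}$. Hence $\mathbb E_\theta[Z(\tilde{\mathbf c},\mathcal S)]\le\sum_{i\in V\setminus\mathcal S}\pi_i$. Taking $\boldsymbol\pi$ optimal proves "$\le$" and shows that the minimum on the left is attained. ∎

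Shortest paths enter only if we want to solve (1) in closed form. Give each edge $(i,j)$ the length $1-p_{ij}$. Let $d(\mathcal S,i)$ be the distance from $\mathcal S$ to $i$, which is $0$ for seeds and $\infty$ when there is no path. Put
$$\pi_i^*=[1-d(\mathcal S,i)]^+.$$
The next three statements correspond to Corollaries 1–3 of Chen et al. (2020a).

**Corollary 1** (Worst-case likelihoods)**.** *The vector $\boldsymbol\pi^*$ is the unique optimal solution of (1). Every $\theta\in\Theta$ satisfies $\mathbb P_\theta(i\text{ is influenced})\ge\pi^*_i$ for all $i$. Equality holds for all $i$ exactly when $\theta$ is worst-case.*

So one distribution minimizes the likelihoods of all nodes at once. This forces the shortest paths to a node to be live together.

**Corollary 2** (Live paths)**.** *Let $\theta$ be worst-case, let $i\notin\mathcal S$ have $\pi_i^*>0$, and let $\gamma$ be a shortest path from $\mathcal S$ to $i$. Almost surely, $\gamma$ has at most one dead edge, and it has none exactly when $i$ is influenced.*

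The rounding step also gives a way to sample a worst-case distribution.

**Corollary 3** (An adversarial distribution)**.** *With $\boldsymbol\pi=\boldsymbol\pi^*$, the law of $\tilde{\mathbf c}$ in (2) is worst-case, and the influenced set is almost surely $\{i:\pi_i^*\ge1-\tilde u\}$.*

To compare this with the original coupling, put $\tilde q=1-\tilde u$. Rule (2) makes $(i,j)$ dead exactly when $\tilde q\in(\pi_i^*-1+p_{ij},\,\pi_i^*]$ *modulo* $1$. Chen et al. (2020a) use the same interval, up to an endpoint, when $\pi_i^*>\pi_j^*$, and a second rule otherwise. They do not reduce modulo $1$.

Some such adjustment is needed. On the path $1\to2\to3$ with $\mathcal S=\{1\}$ and $p_{12}=p_{23}=1/4$, we have $\boldsymbol\pi^*=(1,1/4,0)$. The unreduced interval for edge $(2,3)$ is $[-1/2,1/4]$, which leaves that edge live with probability $3/4$ instead of $1/4$. This slip does not affect their Theorem 1.

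## 4 Maximizing Correlation Robust Influence

We now let the seed set vary. Theorem 1 and Corollary 1 give
$$f^{corr}(\mathcal S)=\sum_{i\in V}\max_{v\in\mathcal S}\,[1-d(\{v\},i)]^+,\tag{3}$$
where an empty maximum is $0$. This is a facility location objective (Cornuéjols et al., 1977), and standard arguments give the following.

**Theorem 2** (Chen et al., 2020a)**.** *Maximizing $f^{corr}(\mathcal S)$ subject to $|\mathcal S|\le k$ is NP-hard. The function $f^{corr}$ is monotone and submodular. Starting from $\emptyset$ and adding a node of largest marginal gain $k$ times yields at least $1-1/e$ times the optimum.*

## 5 Conclusions and Extensions

The inequality $x_i+c_{ij}\le x_j+1$ says that influence crosses a live edge. Its expectation is the edge constraint of (1), and rounding (2) turns that constraint back into the inequality.

Both steps of the proof compare vectors coordinatewise, so Theorem 1 holds with arbitrary nonnegative node weights on both sides. Also, $\Pi(\mathbf p)$ shrinks as $\mathbf p$ grows. So if each likelihood is known only to lie in a closed interval, an extension mentioned by Chen et al. (2020a), the worst case is (1) at the lower endpoints. We have not revisited their mixed-integer formulation or their price of correlations examples.

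## Broader Impact

This note concerns the proof of a known result. Its practical use is rule (2), which simulates the worst case with exactly the prescribed edge likelihoods.

## Supplementary Material

Nothing below is used in the proof of Theorem 1.

**Proof of Corollary 1.** Let $\boldsymbol\pi\in\Pi(\mathbf p)$. Summing the edge constraints along any path from $\mathcal S$ to $i$ shows that $1-\pi_i$ is at most the length of that path. Together with $\pi_i\ge0$, this gives $\boldsymbol\pi\ge\boldsymbol\pi^*$.

The vector $\boldsymbol\pi^*$ lies in $[0,1]^V$ and equals $1$ on $\mathcal S$. The constraint of edge $(i,j)$ is trivial if $\pi_i^*=0$. Otherwise the triangle inequality gives
$$\pi_j^*\ge1-d(\mathcal S,j)\ge1-d(\mathcal S,i)-(1-p_{ij})=\pi_i^*-(1-p_{ij}).$$
So $\boldsymbol\pi^*$ is the least element of $\Pi(\mathbf p)$, and hence the unique optimum of (1).

For $\theta\in\Theta$, the averaging step puts $\mathbb E_\theta[\mathbf r(\tilde{\mathbf c})]$ in $\Pi(\mathbf p)$, so $\mathbb E_\theta[\mathbf r(\tilde{\mathbf c})]\ge\boldsymbol\pi^*$. By Theorem 1, $\theta$ is worst-case exactly when these two vectors have the same sum, that is, when they are equal. ∎

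**Proof of Corollary 2.** Let $\tilde N$ count the dead edges of $\gamma$. Pointwise,
$$r_i(\tilde{\mathbf c})\ge\mathbf 1\{\tilde N=0\}\ge1-\tilde N.$$
The left side has mean $\pi_i^*$ by Corollary 1, and the right side has mean $1-d(\mathcal S,i)=\pi_i^*$. Both inequalities are therefore equalities almost surely. The first equality says that $i$ is influenced exactly when $\tilde N=0$. The second says that $\tilde N\le1$. ∎

**Proof of Corollary 3.** The rounding step gives $\mathbf r(\tilde{\mathbf c})\le\tilde{\mathbf x}$ and $\mathbb E[\tilde{\mathbf x}]=\boldsymbol\pi^*$. Corollary 1 gives $\mathbb E[\mathbf r(\tilde{\mathbf c})]\ge\boldsymbol\pi^*$. Hence $\mathbf r(\tilde{\mathbf c})=\tilde{\mathbf x}$ almost surely, and the law of $\tilde{\mathbf c}$ is worst-case. Finally, $\tilde x_i=1$ exactly when $\pi_i^*\ge1-\tilde u$. ∎

**Proof of Theorem 2.** For hardness we use the reduction of Kempe et al. (2003). Take a Set Cover instance with $n$ elements, $m$ sets and budget $k\le m$. Create a node for each set and each element, and an edge of likelihood $1$ from each set to each of its elements. All edges are then live under the only distribution in $\Theta$, and a set node is influenced only if it is a seed. So at most $k$ seeds can influence $n+k$ nodes exactly when some $k$ sets cover all elements.

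Next write $w_{vi}=[1-d(\{v\},i)]^+$. By (3),
$$f^{corr}(\mathcal S\cup\{v\})-f^{corr}(\mathcal S)=\sum_{i\in V}\Big[w_{vi}-\max_{s\in\mathcal S}w_{si}\Big]^+.$$
This is nonnegative and does not increase as $\mathcal S$ grows, so $f^{corr}$ is monotone and submodular.

Nemhauser et al. (1978) show that for any monotone submodular $f$ with $f(\emptyset)=0$, the set built by $k$ greedy steps has value at least $(1-1/e)\max_{|\mathcal S|\le k}f(\mathcal S)$. Since $f^{corr}(\emptyset)=0$, the last claim follows. ∎
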